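\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,braket,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\nn}[1]{\left\|#1\right\|_{\mathrm{av}}}

\begin{document}

\title{A genuine quantum advantage in perceptron generalization:\\ the exact learning curve from quantum examples}
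\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the teacher--student problem for a perceptron that labels the uniform superposition of its $N$-bit inputs. The teacher has random spherical or binary weights and any $\pm1$-valued activation with uniformly separated jumps, such as the sign or a square wave. Every qubit may be depolarized at a fixed rate below one. Learning takes place at $p=\beta\sqrt N$ examples, whereas order $N$ classical examples are necessary. For fixed $\beta$ and $N\to\infty$, we determine the distribution of the optimal generalization error over all collective measurements, and we show that polynomial-time students approach it. It is given by a quantum estimation problem for one weight, driven by a Poisson process of frequencies. For spherical teachers the error does not self-average, is continuous in $\beta$, and decays as $1/\beta$ with a prefactor independent of the activation. It stays below chance when the frequency of the square wave is sent to infinity after $N$. For noiseless binary teachers the solution has a closed form.
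\end{abstract}

\tableofcontents

\section{Introduction and motivation}

The statistical mechanics of learning asks two questions about a perceptron with $N$ weights: how many random labels it can store, and how well it can infer a rule from $p$ examples. The second question has exact answers in terms of the load $\alpha=p/N$. They were found by statistical mechanics methods~\cite{GD,Gy,OH} and later proved for a broad class of activations~\cite{BKMMZ}.

Benatti, Gharahi, Gramegna, Mancini and Parisi~\cite{B1} studied a quantum perceptron whose label is the square wave $\sgn\sin(\lambda\,\w\cdot\x/\|\w\|)$. Their replica calculation gives a storage capacity that grows with the frequency $\lambda$. They call this a pseudo advantage, because a classical neuron with the same activation enjoys it too. They ask whether selective measurements or interference can give an advantage with no classical emulation, and they raise the problems of overfitting and noise. Their sequel~\cite{B2} finds, again by replicas, that oscillation is costly for generalization. At large $\lambda$, learning sets in through a first-order transition at $\alpha\approx\log_2\lambda$, and a poorly aligned phase remains metastable up to $\alpha$ of order $\e^{\lambda^2}/\lambda^4$.

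In both works the inputs are basis states. A perceptron gate~\cite{TG} can also act on a superposition of inputs, and it then produces a quantum example in the sense of Bshouty and Jackson~\cite{BJ}. Such examples save only a constant factor in distribution-free learning~\cite{AdW}, but they can save more for a fixed distribution. Lewis, Gilboa and McClean~\cite{LGM} learn periodic neurons on real inputs with polynomially many quantum statistical queries. Polynomial savings are known for majorities of unknown variables~\cite{Bel,MS}. Closest to our setting, Krivcenko, Nguyen and de Wolf~\cite{KNW} obtain a quantum advantage for homogeneous halfspaces under the Gaussian measure. These results are complexity bounds. To our knowledge, the exact learning curves of the classical theory have had no counterpart for quantum examples.

In this work we provide one, for the binary inputs and the activations of~\cite{B1,B2}. The load is replaced by $\beta=p/\sqrt N$, and the overlap with the teacher by a random variable whose law we identify. The mechanism comes from following the gate of~\cite{B1} to frequencies that grow with $N$. A perceptron with a discontinuous activation is a superposition of oscillating perceptrons, and about one example in $\sqrt N$ oscillates at a frequency of order $\sqrt N$. Such an example writes every weight on its own input qubit. We prove that these rare examples carry all the usable information, and that no collective measurement improves on reading them one weight at a time.

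\section{Basic tools}

We first fix the teacher and the measure of performance, and then record what classical examples cannot do. Throughout, $Z$ and $Z'$ are independent standard Gaussian variables with density $\gamma$.

\subsection{Perceptrons with step activations}

A \emph{step activation} is a non-constant, right-continuous function $\varphi\colon\R\to\{\pm1\}$ whose jumps are at mutual distance at least some $\Delta>0$. Its \emph{jump density} is
\begin{equation}
\nu=\sum_{a\text{ jump of }\varphi}\gamma(a).
\end{equation}
The sign function has $\nu=1/\sqrt{2\pi}$. The square wave $\sgn\sin(\lambda z)$ has $\nu\sim\lambda/\pi$ as $\lambda\to\infty$. A teacher with weights $\w$ assigns to $\x\in\{\pm1\}^N$ the label
\begin{equation}
f_{\w}(\x)=\varphi\big(\w\cdot\x/\sqrt N\big).
\end{equation}
We draw $\w=\sqrt N\,\g/\|\g\|$, where the entries of $\g$ are independent copies of a variable $\omega$. For the \emph{spherical teacher}, $\omega$ is standard Gaussian. For the \emph{binary teacher}, $\omega$ is a uniform sign, so that $\w=\g$.

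\subsection{The generalization problem}

A student knows $\varphi$ and the law of the teacher. It outputs an arbitrary hypothesis $h\colon\{\pm1\}^N\to\{\pm1\}$, with generalization error
\begin{equation}
\err=\Prob_{\x}\big(h(\x)\ne f_{\w}(\x)\big),\qquad \x\text{ uniform}.
\end{equation}
For $r,q\in[0,1]$ set
\begin{equation}\label{eq:E}
\varphi_r(z)=\E\,\varphi\big(rz+\sqrt{1-r^2}\,Z'\big),\qquad
\EE(q)=\tfrac12\big(1-\E|\varphi_{\sqrt q}(Z)|\big).
\end{equation}
Thus $\EE(q)$ is the least error in predicting the label of a Gaussian field from a second field with squared correlation $q$. The maps $\varphi\mapsto\varphi_r$ form the Ornstein--Uhlenbeck semigroup, so $\EE$ is continuous and non-increasing. We have $\EE(1)=0$, while $\EE(0)>0$ is the error of the best constant guess. For the sign function, $\EE(q)=\pi^{-1}\arccos\sqrt q$.

The following benchmark is proved in Appendix~\ref{app:lower}.

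\begin{proposition}\label{prop:cl}
Suppose the student receives $p$ classical examples $(\x^\mu,f_{\w}(\x^\mu))$ with independent uniform inputs. If $p=o(N)$, then $\Prob(\err\le u)\to0$ for every $u<\EE(0)$. If $p\le\alpha N$ and the teacher is spherical, the same holds for every $u<\EE(1-4^{-\alpha})$.
\end{proposition}

For the square wave and fixed $\alpha$, the last bound tends to $1/2$ as $\lambda\to\infty$.

\section{Quantum learning curve}

\subsection{A perceptron acting on superposed inputs}

Apply the perceptron gate of~\cite{TG}, with activation $(1+\varphi)/2$, to the state $\ket{+}^{\otimes N}\ket{-1}$. Up to a fixed phase gate on the output qubit, the result is the quantum example
\begin{equation}\label{eq:psi}
\ket{\psi_{\w}}=2^{-N/2}\sum_{\x\in\{\pm1\}^N}\ket{\x}\otimes\ket{f_{\w}(\x)}.
\end{equation}
Each of its $N+1$ qubits then passes through the depolarizing channel
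\begin{equation}
\mathcal D(\rho)=\eta\rho+(1-\eta)\,\mathbb I/2,\qquad 0<\eta\le1 .
\end{equation}
The noiseless case is $\eta=1$. A \emph{quantum student} is any joint measurement of $p$ such noisy examples whose outcome is a hypothesis $h$. It may depend on $\eta$. Probabilities refer to the teacher and to the measurement outcome.

\begin{remark}
For the square wave, the teacher in~\eqref{eq:psi} outputs the thresholded label of~\cite{B1} coherently. This is a stronger device than one use of the bare sinusoidal gate. The jumps of the activation are essential in what follows.
\end{remark}

\subsection{A model with a single weight}

Write $\ket{\theta}=\e^{\ii\theta\sigma_z}\ket{+}$ for a real angle $\theta$. For a finite list of frequencies $\bt=(\tau_1,\dots,\tau_k)$, encode one weight $\omega$ in the $k$-qubit state
\begin{equation}\label{eq:rho}
\rho^{\bt}_\omega=\bigotimes_{i=1}^k\mathcal D\big(\ket{\tau_i\omega}\bra{\tau_i\omega}\big).
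\end{equation}
Let $\bar\rho=\E\rho_\omega^{\bt}$, and define a Hermitian matrix $L=L(\bt)$ on the support of $\bar\rho$, and a number $q(\bt)$, by
\begin{equation}\label{eq:L}
L\bar\rho+\bar\rho L=2\,\E\big[\omega\rho^{\bt}_\omega\big],\qquad q(\bt)=\tr\big(\bar\rho L^2\big).
\end{equation}
We extend $L$ by zero. By a theorem of Personick~\cite{Per}, recalled in Appendix~\ref{app:scalar}, $1-q(\bt)$ is the least mean square error of any measurement estimating $\omega$, and measuring $L$ attains it. Hence $q$ cannot decrease when frequencies are added. It depends only on the $|\tau_i|$, because $\ket{-\theta}=\sigma_x\ket{\theta}$. For an infinite list we define $q$ as the supremum over finite sublists.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$. We set
\begin{equation}\label{eq:main}
\kappa=\frac{2\nu\beta}{\pi},\qquad
q_\beta=q\Big(\frac{\kappa}{\Gamma_1},\frac{\kappa}{\Gamma_2},\dots\Big),\qquad
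\varepsilon_\beta=\EE(q_\beta).
\end{equation}
The frequencies $\kappa/\Gamma_i$ form a Poisson process with intensity $\kappa\,\de\tau/\tau^2$.

\subsection{The optimal generalization error}

\begin{theorem}\label{thm:main}
Fix a step activation, $\eta\in(0,1]$, and either teacher. Let $N\to\infty$ with $p/\sqrt N\to\beta\in(0,\infty)$.
\begin{itemize}
\item[(a)] Every sequence of quantum students satisfies, for all $u\ge0$,
\[
\limsup_{N\to\infty}\Prob(\err\le u)\le\Prob(\varepsilon_\beta\le u).
\]
\item[(b)] For every $\epsilon>0$ there is a student whose error, for all large $N$, is within $\epsilon$ of $\varepsilon_\beta$ in L\'evy--Prokhorov distance. It runs in time polynomial in $N$, and each of its measurements acts on a number of qubits bounded independently of $N$.
\end{itemize}
Consequently, the least achievable mean error converges to $\E\varepsilon_\beta$. The error of every sequence of students that attains this limit converges in law to $\varepsilon_\beta$.
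\end{theorem}

The student in (b) uses finitely many measurements and real functions that are fixed in advance, and we count each use as one step. The last assertion holds because, by (a), every limit law of the error stochastically dominates that of $\varepsilon_\beta$. Equality of the means then forces equality of the laws.

Let us outline the proof. Acting on $\ket{+}^{\otimes N}$ and an eigenstate of the output operator $\sigma_y$, the oscillating gate of~\cite{B1} with frequency $2\tau\|\g\|$ prepares the product state $\bigotimes_j\ket{\pm\tau g_j}$. A quantum example is close to a superposition of polynomially many such states (Appendix~\ref{app:prod}). Interference among $p$ examples can therefore increase a probability by at most a factor $\e^{O(\sqrt N\ln N)}$. The frequencies can be read off from a vanishing fraction of the qubits, and those of order one converge to the Poisson process in~\eqref{eq:main} (Appendix~\ref{app:freq}). Given the frequencies, the weights decouple into copies of~\eqref{eq:rho}, and beating $q$ has probability $\e^{-cN}$ (Appendix~\ref{app:scalar}). This is small enough to absorb both the interference and all the examples of low frequency. Parts (a) and (b) are completed in Appendices~\ref{app:lower} and~\ref{app:upper}.

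The next two theorems describe the curve. They are proved in Appendix~\ref{app:curve}.

\begin{theorem}[Spherical teacher]\label{thm:sph}
Fix $\eta\in(0,1]$. The limit
\[
V=\lim_{\kappa\to\infty}\kappa^2\big(1-q(\kappa/\Gamma_1,\kappa/\Gamma_2,\dots)\big)
\]
exists almost surely and does not depend on the activation. It satisfies $\E V<\infty$ and stochastically dominates $Z^2/(2\pi)$. Moreover:
\begin{itemize}
\item[(a)] Almost surely, $\varepsilon_\beta$ is continuous in $\beta>0$. For each $\beta$, its law charges every neighbourhood of $0$ and of $\EE(0)$.
\item[(b)] For every step activation, $\beta\varepsilon_\beta\to\sqrt{\pi V/2}$ as $\beta\to\infty$, almost surely and in mean.
\item[(c)] For the square wave and fixed $\beta$, almost surely
\[
\lim_{\lambda\to\infty}\varepsilon_\beta=\frac12-\frac4{\pi^2}\sum_{k=1,3,5,\dots}\frac1{k^2}\exp\Big(-\frac{\pi^4k^2V}{8\beta^2}\Big)<\frac12 .
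\]
\end{itemize}
\end{theorem}

By (a), the error does not self-average, and the curve has no first-order transition. By (b), the classical decay $N/p$ is replaced by $\sqrt N/p$, and noise affects only the prefactor. Part (c) should be compared with Proposition~\ref{prop:cl}. As $\lambda\to\infty$, no fixed multiple of $N$ classical examples beats chance, while a fixed multiple of $\sqrt N$ quantum examples reaches any prescribed accuracy. A higher frequency requires more precise weights, but it raises $\kappa$ in the same proportion.

\begin{theorem}[Binary teacher]\label{thm:bin}
For $\eta=1$,
\[
q_\beta=1-\prod_{i\ge1}\cos^2\frac{2\kappa}{\Gamma_i},\qquad \E q_\beta=1-\e^{-2\nu\beta}.
\]
For the sign activation this gives
\[
\varepsilon_\beta=\frac1\pi\arcsin\prod_{i\ge1}\Big|\cos\frac{2\kappa}{\Gamma_i}\Big|,\qquad
\frac1\pi\,\e^{-(2/\pi)^{3/2}\beta}\le\E\varepsilon_\beta\le\frac12\,\e^{-(2/\pi)^{3/2}\beta}.
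\]
\end{theorem}

\begin{remark}
The student of Theorem~\ref{thm:main}(b) uses only $\lceil N^{1/4}\rceil$ output qubits, measured in the computational basis to fix a global sign. The teacher may therefore measure each output once before releasing the example. The weights are learned from the disturbance that this selective measurement leaves on the inputs.
\end{remark}

\section{Conclusions and outlook}

We have determined the optimal learning curve of a random perceptron from quantum examples, with and without depolarizing noise. By Proposition~\ref{prop:cl}, the advantage cannot be emulated from classical examples, whatever the computing power of the student. It concerns generalization, and it requires a teacher that acts on superposed inputs. We make no claim about the storage of classically given labels.

Our limits are taken with the activation and the noise level fixed before $N\to\infty$. It would be interesting to find the curve when $\lambda$ is of order $\sqrt N$, where we expect finitely many examples to be informative. Another open problem is the exact curve of a network with several hidden units. There we expect one Poisson process of frequencies for each unit.

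\appendix

\section{Reduction to product states}\label{app:prod}

In the appendices, $C$ denotes constants that depend only on $\varphi$, $\eta$ and $\beta$. For a vector $\Psi$ depending on $\g$, we write $\nn{\Psi}=(\E\|\Psi\|^2)^{1/2}$. From now on $\Psi=\psi_{\w}^{\otimes p}$.

We shall use the following fact. For $n\ge8$, the projection on a plane of a uniform point of the sphere of radius $\sqrt n$ in $\R^n$ has density
\begin{equation}\label{eq:dens}
\frac{n-2}{2\pi n}\Big(1-\frac{|z|^2}{n}\Big)_+^{(n-4)/2}\le\e^{-|z|^2/4}.
\end{equation}
This density converges locally uniformly to the standard Gaussian one. Also, since the jumps $a$ are separated, $\sum_a\e^{-(a+v)^2/C}$ is bounded uniformly in $v$.

For a string $s=(\tau_\mu,\xi_\mu)_{\mu\le p}$ of frequencies and labels, define the product state
\[
\Phi_s=\bigotimes_{\mu=1}^p\Big(\bigotimes_{j=1}^N\ket{\tau_\mu g_j}\otimes\ket{\xi_\mu}\Big).
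\]

\begin{lemma}\label{lem:prod}
There are a set $\Sigma$ of at most $(4N^6)^p$ strings, independent of $\g$, and coefficients $|c_s(\g)|\le1$ such that $\nn{\Psi-\sum_{s\in\Sigma}c_s\Phi_s}\to0$. For the binary teacher, all the frequencies satisfy $|\tau_\mu|\le\pi/2$.
\end{lemma}

\begin{proof}
The amplitude of $\ket{\x}\ket{\xi}$ in $\psi_{\w}$ is $2^{-N/2}F_\xi(\g\cdot\x)$, where $F_\xi(u)=\mathbf 1\{\varphi(u/\|\g\|)=\xi\}$. The amplitude of $\ket{\x}$ in $\bigotimes_j\ket{\tau g_j}$ is $2^{-N/2}\e^{\ii\tau\g\cdot\x}$. We therefore expand $F_\xi$ in exponentials.

For the binary teacher, $\g\cdot\x$ takes $N+1$ values at spacing $2$. The discrete Fourier transform gives an exact expansion with $N+1$ frequencies in $[-\pi/2,\pi/2]$ and coefficients bounded by one.

For the spherical teacher, we set all coefficients to zero off the event $1\le\|\g\|^2\le4N$, whose complement is exponentially unlikely. On this event $|\g\cdot\x|\le2N$. Extend $F_\xi$ periodically from $[-\pi N,\pi N)$ and replace it by its Fej\'er mean of order $N^6$. The frequencies are $k/N$ with $|k|<N^6$, and the coefficients are bounded by one. The two means are non-negative and sum to one, so the resulting vector $\psi'$ has norm at most one.

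At distance at least $N^{-2}$ from the jumps, the tail of the Fej\'er kernel bounds the error by $CN^{-3}$. By~\eqref{eq:dens}, $\g\cdot\x$ is closer than this to a jump with probability at most $CN^{-2}$. Hence $\nn{\psi_{\w}-\psi'}\le C/N$, and $\nn{\Psi-\psi'^{\otimes p}}\le Cp/N\to0$.
\end{proof}

If $0\le M\le\mathbb I$ is an operator depending on $\g$, the triangle inequality now gives
\begin{equation}\label{eq:super}
\nn{M^{1/2}\Psi}\le o(1)+\e^{C\sqrt N\ln N}\max_{s\in\Sigma}\nn{M^{1/2}\Phi_s}.
\end{equation}
This plays the role of the pinching inequality~\cite{Hay}.

\section{Statistics of the frequencies}\label{app:freq}

\subsection{Response to flipped inputs}

For $T\subset\{1,\dots,N\}$, let $d_T(\w)$ be the probability that flipping the coordinates in $T$ changes the label of a uniform input. Then
\begin{equation}\label{eq:flip}
\bra{\psi_{\w}}\textstyle\prod_{j\in T}\sigma_x^{(j)}\ket{\psi_{\w}}=1-d_T(\w).
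\end{equation}
Put $m=\lfloor N^{3/4}\rfloor$, $J=\{1,\dots,m\}$ and $\Lambda_k=2\nu\,\E|g_1+\dots+g_k|$. The first bound below is an averaged version of Peres' theorem on halfspaces~\cite{Peres}.

\begin{lemma}\label{lem:flip}
For every $T$ we have $\E d_T\le C\sqrt{|T|/N}$. For fixed $k$, the average of $\sqrt N\,d_T(\w)$ over the $k$-element subsets of $J$ converges to $\Lambda_k$ in probability.
\end{lemma}

\begin{proof}
We may assume $0<t=|T|/N\le1/2$. Let $X$ and $U$ be the contributions to $\w\cdot\x/\sqrt N$ from outside and inside $T$. The label can change only if
\begin{equation}\label{eq:cross}
X\in[a-|U|,a+|U|)\quad\text{for some jump }a .
\end{equation}
It does change in that case if $2|U|<\Delta$.

For the binary teacher, $d_T$ does not depend on $\w$. The variable $X$ is independent of $U$ and lives on a lattice of spacing $2/\sqrt N$. Each interval in~\eqref{eq:cross} contains exactly $\sqrt N|U|$ lattice points. Both claims follow from the binomial bound $\Prob(X=z)\le CN^{-1/2}\e^{-z^2/C}$ and the de Moivre--Laplace theorem.

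For the spherical teacher, $(X/\sqrt{1-t},U/\sqrt t)$ has the density~\eqref{eq:dens}. Integrating over~\eqref{eq:cross}, first in $X$, gives $\E d_T\le C\sqrt t$.

Next take $k$-element sets $T,T'$ and independent inputs $\x,\x'$. Condition on the inputs and on the weights in $T\cup T'$. Outside an event of probability $o(1/N)$, we have $|\x\cdot\x'|\le N^{2/3}$ and these weights have norm at most $N^{1/10}$. The other weights are uniform on a sphere. By~\eqref{eq:dens}, the pair $(X,X')$ then has a density that is bounded by $C\e^{-|z|^2/C}$ and converges locally uniformly to the standard Gaussian one. Both labels therefore change with conditional probability $(4\nu^2+o(1))|U||U'|$, uniformly. Thus
\[
N\,\E[d_Td_{T'}]=4\nu^2\,\E\Big[\Big|\sum_{j\in T}g_jx_j\Big|\,\Big|\sum_{j\in T'}g_jx'_j\Big|\Big]+o(1).
\]
The right side is bounded, and tends to $\Lambda_k^2$ when $T$ and $T'$ are disjoint. The same argument with one set gives $\sqrt N\,\E d_T\to\Lambda_k$. All but a fraction $O(1/m)$ of the pairs are disjoint, so the variance of the average tends to zero.
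\end{proof}

\subsection{The Poisson limit}

Let $\chi(\tau)=\E\cos(2\tau\omega)$, and fix a small $\delta>0$. We use the following notation.
\begin{itemize}
\item Spherical teacher: $\chi(\tau)=\e^{-2\tau^2}$, $I=(0,\infty)$ and $I_\delta=[\delta,1/\delta]$.
\item Binary teacher: $\chi(\tau)=\cos2\tau$, $I=(0,\pi/2)$ and $I_\delta=[\delta,\pi/2-\delta]$.
\end{itemize}
In both cases $\chi$ is even and strictly decreasing on $I$.

Consider examples depolarized with parameter $\eta'\in\{\eta,1\}$. The function $q$ always refers to $\eta$. Measure $\sigma_x$ on the input qubits $j\in J$ of example $\mu$, and let $Y_\mu$ be the average outcome divided by $\eta'$. For the state $\Phi_s$, averaged over $\g$, these outcomes are independent with mean $\eta'\chi(\tau_\mu)$. Hoeffding's inequality gives
\begin{equation}\label{eq:meter}
\Prob\big(|Y_\mu-\chi(\tau_\mu)|>\zeta\text{ for some }\mu\big)\le2p\,\e^{-m\eta'^2\zeta^2/2}\qquad\text{for }\Phi_s .
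\end{equation}

Call an example \emph{heavy} if $Y_\mu\le\chi(\delta)$, and \emph{light} otherwise. The record $(Y_\mu)$ is \emph{admissible} if there are between $1$ and $\delta^{-2}$ heavy examples and all of them have $Y_\mu\in\chi(I_\delta)$. In that case define $\hat\tau_\mu\in I_\delta$ by $\chi(\hat\tau_\mu)=Y_\mu$ for the heavy examples, and put $\hat q=q(\hat\bt)$. Otherwise put $\hat q=0$.

\begin{lemma}\label{lem:poisson}
For the true examples, as $N\to\infty$, the probability of admissibility converges and $\hat q$ converges in law to a variable $q^\delta\le q_\beta$. As $\delta\to0$, this limiting probability tends to one and $q^\delta\to q_\beta$ in probability.
\end{lemma}

\begin{proof}
Expand $Y_\mu^k$ as a sum over $k$-tuples of qubits. Tuples with a repeated index contribute $O(1/m)=o(N^{-1/2})$. For the others the noise cancels the normalization, and~\eqref{eq:flip} applies. By Lemma~\ref{lem:flip}, in probability,
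\begin{equation}\label{eq:mom}
p\,\E\big[1-Y_\mu^k\,\big|\,\w\big]\longrightarrow\beta\Lambda_k=\int_0^\infty\big(1-\chi(\tau)^k\big)\frac{\kappa\,\de\tau}{\tau^2}.
\end{equation}
The equality follows from $\chi(\tau)^k=\E\cos\big(2\tau(g_1+\dots+g_k)\big)$ and
\[
\int_0^\infty(1-\cos2\tau u)\,\tau^{-2}\,\de\tau=\pi|u| .
\]
The polynomial $(1-y)^2y^k$ is a linear combination of polynomials $1-y^l$. So~\eqref{eq:mom} gives convergence of all moments of the positive measure $p(1-y)^2\,\Prob(Y_\mu\in\de y\mid\w)$, which is supported in $[-1/\eta',1/\eta']$. Hence, on $\{y\le\chi(\delta)\}$, the measure $p\,\Prob(Y_\mu\in\de y\mid\w)$ converges weakly in probability to the image of $\kappa\,\de\tau/\tau^2$ under $\chi$. This image has no atoms.

The $Y_\mu$ are independent and identically distributed given $\w$. The heavy values therefore converge in law to those points $\chi(\kappa/\Gamma_i)$ that are at most $\chi(\delta)$. For the binary teacher, applying $\chi^{-1}$ replaces each frequency by its distance from $\pi\mathbb Z$, which leaves $q$ unchanged.

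The limiting number of heavy points is Poisson, with a mean that diverges as $\delta\to0$ and is at most $C/\delta$. The mean number of them outside $\chi(I_\delta)$ tends to zero. Finally, $q$ is continuous on lists of fixed length by Lemma~\ref{lem:scalar}(b) below, and the heavy points exhaust the process as $\delta\to0$.
\end{proof}

\subsection{Entropy of the light examples}

Now measure $\sigma_x$ on all input qubits of the noiseless examples. Let $W_\mu$ be the number of outcomes $-1$ in example $\mu$. The next estimate is related to the Fourier entropy bounds for halfspaces in~\cite{CKLS}.

\begin{lemma}\label{lem:light}
We have
\[
\limsup_{N\to\infty}\Prob\Big(\sum_{\mu\ \mathrm{light}}\ln\binom N{W_\mu}>\sqrt\delta\,N\Big)\le C\sqrt\delta\,\ln(1/\delta).
\]
\end{lemma}

\begin{proof}
For $t\ge1$, put each coordinate in $T$ independently with probability $1/(2t)$. By~\eqref{eq:flip}, Lemma~\ref{lem:flip} and Jensen's inequality, $\E(1-1/t)^{W_\mu}\ge1-C/\sqrt t$. Hence $\Prob(W_\mu\ge t)\le C/\sqrt t$ for all $t>0$.

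In a light example, fewer than $\delta^2m$ of the outcomes in $J$ equal $-1$, because $\chi(\delta)\ge1-2\delta^2$. The outcomes of one example are exchangeable after averaging over $\g$. By Hoeffding's inequality for sampling without replacement, the probability that some light example has $W_\mu>2\delta^2N$ is at most $p\,\e^{-2\delta^4m}=o(1)$.

Since $\ln\binom NW\le\int_0^W\ln(N/t)\,\de t$, the examples with $W_\mu\le2\delta^2N$ contribute, in expectation, at most
\[
p\int_0^{2\delta^2N}\frac C{\sqrt t}\ln\frac Nt\,\de t\le C\delta\ln(1/\delta)\,N .
\]
Markov's inequality concludes the proof.
\end{proof}

\section{Estimation of independent weights}\label{app:scalar}

We recall Personick's argument~\cite{Per}; see also~\cite{MFD} for Gaussian priors. Drop the superscript $\bt$, and let $t=t(\omega)$ be a square-integrable target. The matrix $\E[t\rho_\omega]$ is supported on the support of $\bar\rho$, so the equation $L_t\bar\rho+\bar\rho L_t=2\E[t\rho_\omega]$ has a Hermitian solution. Put $D_t=\E[t^2\rho_\omega]-L_t\bar\rho L_t$. For every real $a$,
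\begin{equation}\label{eq:pers}
\E\big[(t-a)^2\rho_\omega\big]=D_t+(L_t-a)\bar\rho(L_t-a)\ge D_t .
\end{equation}
Every measurement therefore has mean square error at least $\tr D_t$, and measuring $L_t$ attains this value. For $t=\omega$ it equals $1-q(\bt)$.

Write $[y]_B$ for the nearest point to $y$ in $[-B,B]$, with $B\ge1$. Part (c) of the next lemma tensorizes a dual bound of the kind used in quantum hypothesis testing~\cite{YKL}.

\begin{lemma}\label{lem:scalar}
Let $\bt$ and $\bt'$ be finite lists of the same length.
\begin{itemize}
\item[(a)] If $\ell$ is the outcome of $L(\bt)$ on $\rho_\omega^{\bt}$, then $\E[\omega\mid\ell]=\ell$, $\E\omega\ell=\E\ell^2=q(\bt)$ and $\E\ell^4\le3$.
\item[(b)] If $\ell$ is the outcome of $L(\bt)$ on $\rho^{\bt'}_\omega$, then both $\E\,\omega[\ell]_B$ and $\E[\ell]_B^2$ are within $C(B^{-1}+B^2\|\bt-\bt'\|_1)$ of $q(\bt)$. In particular, $|q(\bt)-q(\bt')|\le C\|\bt-\bt'\|_1^{1/3}$.
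\item[(c)] For each $\epsilon>0$ there is $c_\epsilon>0$, independent of $\bt$ and $n$, such that every measurement of $\bigotimes_{j=1}^n\rho^{\bt}_{g_j}$ with outcome $\bv\in\R^n$ satisfies
\[
\Prob\Big(\sum_{j=1}^n(g_j-v_j)^2\le(1-q(\bt)-\epsilon)\,n\Big)\le\e^{-c_\epsilon n}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replacing the optimal estimate $\ell$ by $\E[\omega\mid\ell]$ cannot reduce the error, so the two coincide. The remaining claims follow from this, Jensen's inequality and $\E\omega^4\le3$.

(b) By (a), on the state $\rho_\omega^{\bt}$ clipping changes $\ell$ by at most $\sqrt3/B$ in $L^2$. Changing the state then costs at most $CB^2\|\bt-\bt'\|_1$, since $\|\rho^{\bt}_\omega-\rho_\omega^{\bt'}\|_1\le2|\omega|\,\|\bt-\bt'\|_1$. For the last claim, use $q(\bt')\ge2\E\,\omega[\ell]_B-\E[\ell]_B^2$, optimize over $B$, and exchange the two lists.

(c) Choose $B$ so that $t=[\omega]_B$ is within $\epsilon/4$ of $\omega$ in $L^2$. The triangle inequality gives $\tr D_t\ge1-q(\bt)-\epsilon/2$. For $|a|\le B$ and $\theta>0$, the inequality $\e^{-y}\le1-y+y^2/2$ and~\eqref{eq:pers} give
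\[
0\le\E\big[\e^{-\theta(t-a)^2}\rho_\omega\big]\le G:=(1+8\theta^2B^4)\bar\rho-\theta D_t .
\]
Inequalities between positive matrices are preserved by tensor products, and $G$ does not depend on $a$. Integrating against the measurement therefore gives
\[
\E\exp\Big(-\theta\sum_j([g_j]_B-[v_j]_B)^2\Big)\le(\tr G)^n\le\exp\big(-n\theta\,\tr D_t+8n\theta^2B^4\big).
\]
Clipping does not increase distances. Markov's inequality with $\theta=\epsilon/(32B^4)$ proves the claim with $c_\epsilon=\epsilon^2/(128B^4)$.
\end{proof}

\section{The lower bound on the error}\label{app:lower}

\subsection{From hypotheses to weights}

Call a vector $\w$ with $\|\w\|^2=N$ \emph{delocalized} if $\max_j|w_j|\le N^{1/4}$. Both teachers are delocalized with probability tending to one. The next lemma shows that any good hypothesis nearly determines the weights. A dimension reduction of this type appears for Gaussian inputs in~\cite{DKKTZ}.

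\begin{lemma}\label{lem:list}
Let $0<q_0<1$ and $u<\EE(q_0)$. There is an integer $d$ with the following property for all large $N$. For every hypothesis $h$ there is a subspace of dimension at most $d$, with orthogonal projection $P_h$, such that $\|P_h\w\|^2\ge q_0N$ for all delocalized teachers $\w$ on which $h$ has error at most $u$.
\end{lemma}

\begin{proof}
Suppose not. Then, along a sequence $N\to\infty$, we can choose a hypothesis $h$ and greedily construct arbitrarily many delocalized teachers on which $h$ has error at most $u$. Each has a projection of squared norm less than $q_0N$ on the span of its predecessors.

Fix $k\ge2$. By Ramsey's theorem and compactness, we can extract $k+1$ of these teachers, in their original order, whose pairwise overlaps $\w_i\cdot\w_{i'}/N$ converge along a subsequence to a common value $r\ge-1/k$. Projecting the last teacher on the sum of the first $k$ gives
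\[
kr^2\le q_0\big(1+(k-1)r\big),\qquad\text{so that}\qquad r\le q_0+k^{-1/2}.
\]
Let $Z_1,\dots,Z_k$ be standard Gaussians with pairwise correlation $r$. By the multivariate central limit theorem,
\[
1-2u\le\lim_{N}\E_{\x}\Big|\frac1k\sum_{i=1}^kf_{\w_i}(\x)\Big|=\E\Big|\frac1k\sum_{i=1}^k\varphi(Z_i)\Big|.
\]
If $r\ge0$, condition on the common Gaussian component of the $Z_i$. The right side is then at most $1-2\EE(r)+k^{-1/2}$. If $r<0$, the Hermite expansion bounds the covariances of the $\varphi(Z_i)$ by $|r|\le1/k$, so the right side is at most $1-2\EE(0)+(2/k)^{1/2}$.

In both cases $u\ge\EE(q_0+k^{-1/2})-k^{-1/2}$ for large $k$. This contradicts $u<\EE(q_0)$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cl}]
Condition on the inputs and on the student's internal randomness. At most $2^p$ hypotheses can be output. For a fixed projection $P$ of bounded rank, $\Prob(\|P\w\|^2\ge q_0N)$ is at most $(1-q_0)^{N/2+o(N)}$ for the spherical teacher, by the Beta law of $\|P\w\|^2/N$. For the binary teacher it is at most $\e^{-q_0N/2+o(N)}$, by Hoeffding's inequality on a net.

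Apply Lemma~\ref{lem:list} and a union bound. Take $q_0$ slightly above $0$ for the first claim, and slightly above $1-4^{-\alpha}$ for the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Fix $q_0\in(0,1)$ with $\EE(q_0)>u$, and fix $\epsilon>0$. Then take $\delta$ small enough that $\sqrt\delta<c_\epsilon/2$.

Let $M$ be the effect operator, on the noiseless examples, of the event that the student has error at most $u$. The noise is included in $M$. We set $M=0$ unless $\w$ is delocalized and $\|\g-\w\|\le N^{1/4}$. Then
\[
\Prob(\err\le u)\le\nn{M^{1/2}\Psi}^2+o(1).
\]

Work in the $\sigma_x$ eigenbasis of the input qubits, and define $Y_\mu$ with $\eta'=1$. Let $\mathsf P$ project on the basis vectors for which the record is admissible,
\[
\hat q\le q_0-3\epsilon,\qquad\text{and}\qquad\sum_{\mu\ \mathrm{light}}\ln\binom N{W_\mu}\le\sqrt\delta\,N .
\]
Lemmas~\ref{lem:poisson} and~\ref{lem:light} give
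\begin{equation}\label{eq:rest}
\limsup_N\nn{(\mathbb I-\mathsf P)\Psi}^2\le\Prob(q_\beta\ge q_0-3\epsilon)+o_\delta(1),
\end{equation}
where $o_\delta(1)\to0$ as $\delta\to0$. We claim that $\nn{M^{1/2}\mathsf P\Psi}\to0$.

For $s\in\Sigma$, let $\mathsf C_s$ project on the basis vectors with $|Y_\mu-\chi(\tau_\mu)|\le\zeta$ for all $\mu$, where $\zeta>0$ is fixed below. Since $m$ is much larger than $\sqrt N\ln N$, Lemma~\ref{lem:prod} and~\eqref{eq:meter} imply
\begin{equation}\label{eq:cut}
\nn{\Psi-\sum_sc_s\mathsf C_s\Phi_s}\to0 .
\end{equation}
Both projections depend only on a string $b$ that specifies the set $H$ of heavy examples, all $\sigma_x$ values in the light examples, and the $\sigma_x$ values on $J$ in the heavy examples. Therefore
\begin{equation}\label{eq:branch}
\mathsf P\mathsf C_s\Phi_s=\sum_ba_{s,b}(\g)\,\Xi_{s,b},\qquad
\Xi_{s,b}=\ket b\otimes\ket{\xi_1\cdots\xi_p}\otimes\bigotimes_{j\notin J}\bigotimes_{\mu\in H}\ket{\tau_\mu g_j},
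\end{equation}
with $|a_{s,b}|\le1$. The number of strings $b$ that occur is at most
\[
2^p\,(N+1)^p\,\e^{\sqrt\delta N}\,2^{m/\delta^2}=\e^{\sqrt\delta N+o(N)} .
\]
For each of them, $\chi(\tau_\mu)$ is within $\zeta$ of $Y_\mu\in\chi(I_\delta)$ for $\mu\in H$. By Lemma~\ref{lem:scalar}(b), we can fix $\zeta$, depending on $\delta$ and $\epsilon$, so that $\bt_H=(\tau_\mu)_{\mu\in H}$ always satisfies $q(\bt_H)\le q_0-2\epsilon$.

The first two factors of $\Xi_{s,b}$ do not depend on $\g$. On this state, the student thus acts as a measurement of $\bigotimes_{j\notin J}\rho_{g_j}^{\bt_H}$. To its output $h$, attach a $\sqrt{\epsilon N/2}$-net of the ball of radius $\sqrt N$ in the subspace of Lemma~\ref{lem:list}. The size of this net is bounded independently of $N$. On the event described by $M$, and for large $N$, some point $\bv$ of the net satisfies
\[
\sum_{j\notin J}(g_j-v_j)^2\le(1-q_0+\epsilon)(N-m)\le\big(1-q(\bt_H)-\epsilon\big)(N-m).
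\]
Apply Lemma~\ref{lem:scalar}(c) to each position in the net. This yields $\nn{M^{1/2}\Xi_{s,b}}\le\e^{-c_\epsilon N/2+o(N)}$, uniformly in $s$ and $b$. By~\eqref{eq:cut}, \eqref{eq:branch} and the triangle inequality,
\[
\nn{M^{1/2}\mathsf P\Psi}\le o(1)+\e^{(\sqrt\delta-c_\epsilon/2)N+o(N)}\longrightarrow0 ,
\]
as claimed.

Together with~\eqref{eq:rest}, and letting $\delta\to0$ and then $\epsilon\to0$, this gives
\[
\limsup_N\Prob(\err\le u)\le\Prob(q_\beta\ge q_0).
\]
Let $q_u=\min\{q:\EE(q)\le u\}$. If $q_u=0$ there is nothing to prove. Otherwise let $q_0\uparrow q_u$. The bound tends to $\Prob(q_\beta\ge q_u)=\Prob(\varepsilon_\beta\le u)$. \qed

\section{Construction of the student}\label{app:upper}

Fix $\delta$. By Lemma~\ref{lem:scalar}(b), $r_0^2=\min_{\tau\in I_\delta}q(\tau)$ exists. It is positive because $\E\,\omega\sin(2\tau\omega)\ne0$ on $I$. Fix $\epsilon'<r_0/2$, then a large $B$, and then a sufficiently fine finite grid in $I_\delta$.

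The student sets aside $\lceil N^{1/4}\rceil$ examples, which does not change $\beta$. It treats the others as follows.
\begin{enumerate}
\item Measure the $Y_\mu$, with $\eta'=\eta$. If the record is not admissible, output a constant. Otherwise round $\hat\bt$ to a list $\tilde\bt$ on the grid, and put $r=\sqrt{q(\tilde\bt)}\ge r_0$.
\item In the heavy examples, measure $\sigma_y$ on a second block $J'$ of $m$ coordinates. Whenever the outcomes of an example have negative empirical correlation with those of the first heavy example, apply $\sigma_x$ to all its remaining input qubits.
\item For each $j\notin J\cup J'$, measure $L(\tilde\bt)$ on the $j$-th qubits of the heavy examples. Let $\hat w_j$ be the outcome clipped to $[-B,B]$. Put $\hat w_j=0$ on $J\cup J'$.
\item Measure the examples set aside in the computational basis, obtaining pairs $(\tilde\x,\tilde\xi)$. With $\varphi_{\rm o}$ the odd part of $\varphi$, replace $\hat\w$ by $-\hat\w$ if $\sum\tilde\xi\,\varphi_{\rm o}(\hat\w\cdot\tilde\x/\|\hat\w\|)<0$.
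\item Output $h(\x)=\sgn\,\varphi_r(\hat\w\cdot\x/\|\hat\w\|)$.
\end{enumerate}
If $\hat\w=0$, the student outputs a constant. The procedure takes polynomial time, and no measurement involves more than $\delta^{-2}$ qubits.

Let $R$ be the cosine of the angle between $\w$ and the vector $\hat\w$ of step 3. We claim that, with probability tending to one, either the record is not admissible or
\begin{equation}\label{eq:good}
\big||R|-r\big|\le\epsilon'\qquad\text{and}\qquad\|\hat\w\|^2\ge r_0^2N/2 .
\end{equation}
By~\eqref{eq:super}, it suffices to bound the failure probability by $\e^{-cm}$ for the product states $\Phi_s$, with $c>0$ independent of $s$ and $N$. For such a state, averaged over $\g$, different coordinates $j$ are independent.

By~\eqref{eq:meter}, we may assume that $|\tau_\mu|$ is as close to $\hat\tau_\mu$ as we wish for all heavy $\mu$. In step 2, the product of the outcomes for two frequencies $\tau,\tau'$ has mean
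\[
\eta^2\,\E\big[\sin(2\tau\omega)\sin(2\tau'\omega)\big]=\tfrac12\eta^2\big(\chi(\tau-\tau')-\chi(\tau+\tau')\big).
\]
This has the sign of $\tau\tau'$, and it is bounded away from zero when $|\tau|$ and $|\tau'|$ range over a compact subset of $I$. By Hoeffding's inequality, step 2 gives all the heavy frequencies a common sign $\varsigma$, except with probability $\e^{-cm}$.

The pairs $(\varsigma g_j,\hat w_j)$ of step 3 are then independent copies of the pair in Lemma~\ref{lem:scalar}(b). For large $B$ and a fine grid, $\E\,\varsigma g_j\hat w_j$ and $\E\hat w_j^2$ are as close to $r^2$ as we wish. The sums $\sum g_j\hat w_j$, $\sum\hat w_j^2$ and $\sum g_j^2$ have independent, uniformly sub-exponential terms. Bernstein's inequality gives~\eqref{eq:good} except with probability $\e^{-cN}$, which proves the claim.

Now condition on a delocalized $\w$ and on a vector $\hat\w$ satisfying~\eqref{eq:good}. The entries of $\hat\w$ are bounded, so the central limit theorem applies, uniformly, to the fields of $\w$ and $\hat\w$. Let $\hat\varphi_k$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. Each term in step 4 has mean
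\[
\eta\sum_{k\ \mathrm{odd}}\hat\varphi_k^2\,(\eta R)^k+o(1).
\]
If $\varphi_{\rm o}$ is not almost everywhere zero, the sum has the sign of $R$ and is bounded away from zero. Step 4 then makes the overlap positive with probability tending to one. Otherwise $\varphi_r$ is almost everywhere even, and the sign is irrelevant.

The number $r$ takes finitely many values. For $0<r<1$ the function $\varphi_r$ is analytic and not identically zero, and $\varphi_1=\varphi$. Hence $\sgn\,\varphi_r$ is almost everywhere continuous, and
\[
\err=\tfrac12\Big(1-\E\big[\varphi_{|R|}(Z)\,\sgn\,\varphi_r(Z)\big]\Big)+o(1).
\]
The main term is within $\frac12\|\varphi_{|R|}-\varphi_r\|_{L^2(\gamma)}$ of $\EE(r^2)$. The map $r\mapsto\varphi_r$ is uniformly continuous in $L^2(\gamma)$, and $r^2$ is close to $\hat q$ when the grid is fine. On admissible records, $\err$ is therefore as close to $\EE(\hat q)$ as we wish, with probability tending to one. Lemma~\ref{lem:poisson}, with $\delta$ small, completes the proof of Theorem~\ref{thm:main}(b). \qed

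\section{Properties of the learning curve}\label{app:curve}

\subsection{Proof of Theorem~\ref{thm:sph}}

Put $v(\kappa)=\kappa^2(1-q(\kappa/\Gamma_1,\kappa/\Gamma_2,\dots))$. This is the infimum of the mean square error for a parameter $\theta\sim\mathcal N(0,\kappa^2)$ encoded at finitely many of the frequencies $1/\Gamma_i$.

\emph{Monotonicity.} For a larger variance, split $\theta$ into two independent Gaussians and reveal the second. Its rotation can be undone, since it commutes with $\mathcal D$. Hence $v$ is non-decreasing, and $V=\sup_\kappa v(\kappa)$ exists.

\emph{Lower bound on $V$.} For a finite list, let $A=\sum_i\tau_i\sigma_z^{(i)}$ and $S=\sum_i\tau_i^2$. Then $\partial_\omega\rho_\omega=\ii[A,\rho_\omega]$ and $\tr(\rho_\omega A^2)=S$. Gaussian integration by parts, the Cauchy--Schwarz inequality and Lemma~\ref{lem:scalar}(a) give
\[
q=\E\,\tr\big((L-q\omega)\,\ii[A,\rho_\omega]\big)\le2\sqrt{q(1-q)\,S}.
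\]
Thus $1-q\ge1/(1+4S)$, and this extends to infinite lists. The sum $\sum_i\Gamma_i^{-2}$ has Laplace transform $\e^{-\sqrt{\pi t}}$, so it has the law of $\pi/(2Z^2)$. It follows that $V\ge1/(4\sum_i\Gamma_i^{-2})$, and the right side has the law of $Z^2/(2\pi)$.

\emph{Upper bound on $V$.} We use a bisection in the spirit of Kitaev's phase estimation~\cite{Kit}. Put $r_l=(4/3)^l$. Let $l_0\ge0$ be the least integer such that $[r_l,r_{l+1})$ contains at least $r_l/4$ of the $\Gamma_i$ for every $l\ge l_0$. These counts are Poisson with mean $r_l/3$, so $\E r_{l_0}^2<\infty$.

Start with the estimate $a=0$ at a large level $l_1$, and descend to level $l_0$. At level $l$, take the qubits with $\Gamma_i\in[r_l,r_{l+1})$, undo the rotation corresponding to $a$, and measure $-\sigma_y$. The outcomes have means $\eta\sin(2(\theta-a)/\Gamma_i)$. Move $a$ by $r_l/2$ in the direction of the majority.

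Suppose $|\theta-a|\le r_l$ before this step. If $|\theta-a|\le r_l/4$, the new error is at most $3r_l/4=r_{l-1}$ in either direction. Otherwise all the means have the sign of $\theta-a$ and modulus at least $\eta/3$. The new error is then at most $r_l/2$, except with probability $\e^{-\eta^2r_l/72}$.

A first failure at level $l$ leaves a final error of at most $3r_l$. If $|\theta|>r_{l_1}$, the final error is at most $3|\theta|$, which contributes nothing as $l_1\to\infty$. Hence, for every $\kappa$,
\[
v(\kappa)\le r_{l_0}^2+9\sum_{l\ge0}r_l^2\,\e^{-\eta^2r_l/72},
\]
and $\E V<\infty$.

\emph{Part (a).} By Lemma~\ref{lem:scalar}(a), the squared error of the optimal estimator for any finite list has $L^2$ norm at most $C\kappa^2$. The likelihood ratio of $\mathcal N(0,\kappa'^2)$ to $\mathcal N(0,\kappa^2)$ tends to one in $L^2$ as $\kappa'/\kappa\to1$. By the Cauchy--Schwarz inequality, the optimal risks for finite lists are equicontinuous in $\kappa>0$. Hence $v$, and with it $\varepsilon_\beta$, is continuous.

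The bound $q\le4S/(1+4S)$ and the law of $S$ show that $q_\beta$ is arbitrarily small with positive probability. Since $V<\infty$, there are finite lists with $q$ arbitrarily close to one. With positive probability the Poisson process contains a list close to any given one, and Lemma~\ref{lem:scalar}(b) applies. This proves (a).

\emph{Part (b).} The quantity $\EE(q)$ is the expectation of the smaller of the two conditional label probabilities, given the field $\sqrt q\,Z$. At distance $t\sqrt{1-q}$ from the nearest jump, this probability is at most $2\Prob(Z'>|t|)$, and it tends to $\Prob(Z'>|t|)$ as $q\to1$. Dominated convergence gives
\[
\EE(q)\sim\nu\sqrt{1-q}\int_\R\Prob(Z'>|t|)\,\de t=\nu\sqrt{2/\pi}\,\sqrt{1-q}.
\]
In particular, $\EE(q)\le C\sqrt{1-q}$ for all $q$. Now insert $1-q_\beta=v(\kappa)/\kappa^2$ and $\kappa=2\nu\beta/\pi$. Convergence in mean follows from $v\le V$ and $\E V<\infty$.

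\emph{Part (c).} As $\lambda\to\infty$ we have $\kappa\sim2\beta\lambda/\pi^2$, so $\lambda\sqrt{1-q_\beta}\to s=\pi^2\sqrt V/(2\beta)\in(0,\infty)$. The variable $\lambda\sqrt{q_\beta}\,Z$ becomes uniform modulo $2\pi$. Moreover,
\[
\E\,\sgn\sin(z+sZ')=\frac4\pi\sum_{k=1,3,5,\dots}\frac{\sin kz}k\,\e^{-k^2s^2/2}.
\]
This function is positive on $(0,\pi)$, since it solves the heat equation there with zero boundary values and initial datum one. Averaging its modulus in~\eqref{eq:E} gives the stated limit, which is less than $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:bin}}

For $\eta=1$, the two states $\rho^{\bt}_{\pm1}$ are pure, with inner product $o=\prod_i\cos2\tau_i$. In a suitable basis of their span they equal $\frac12(\mathbb I+|o|\sigma_x\pm\sqrt{1-o^2}\,\sigma_z)$. Then $L=\sqrt{1-o^2}\,\sigma_z$ solves~\eqref{eq:L}, and $q=1-o^2$.

For $k=1,2$, the exponential formula for Poisson processes gives
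\[
\E\prod_i\Big|\cos\frac{2\kappa}{\Gamma_i}\Big|^k=\exp\Big(-2\kappa\int_0^\infty\frac{1-|\cos t|^k}{t^2}\,\de t\Big)=\exp\Big(-2\kappa\int_0^{\pi/2}\frac{1-\cos^kt}{\sin^2t}\,\de t\Big),
\]
where we used $\sum_{n\in\mathbb Z}(t+\pi n)^{-2}=\sin^{-2}t$. The last integral equals $1$ for $k=1$ and $\pi/2$ for $k=2$. The case $k=2$ gives $\E(1-q_\beta)=\e^{-2\nu\beta}$. For the sign activation $2\kappa=(2/\pi)^{3/2}\beta$, and the bounds on $\E\varepsilon_\beta$ follow from the case $k=1$ and $y\le\arcsin y\le\pi y/2$. \qed

\end{document}
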